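# An Exact Sequential Decomposition of Finite Dynamic Games with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dynamic games with any number of agents, hidden actions and signaling, together with a strategy-independent choice of sufficient private information. Tavafoghi, Ouyang and Teneketzis proposed a dynamic program on common beliefs for such games. That program can have no solution, and it misses some equilibrium payoffs. We give a set-valued program on beliefs and continuation values that always has a solution, and every solution is an exact sequential equilibrium. When the private information is strongly sufficient, the program yields all sequential equilibrium payoffs. It stays solvable when the pairs of ordinary belief and value are confined to a set whose dimension equals that of the beliefs alone.

We also show that a small state must look forward. No statistic of the past that is continuous in the dynamics, ignores the names of observations, and has dimension at most $T-2$ guarantees a Nash equilibrium over horizon $T$. This holds even for zero-sum games with six states. Finally, for two-agent zero-sum games that satisfy a support condition, one reweighted belief is enough and the program is single-valued.

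## I. Introduction

In a dynamic game with asymmetric information, beliefs depend on earlier strategies, and strategies depend on beliefs and on later play. A sequential decomposition separates these dependencies. It summarizes the history by an information state and solves one stage problem per state, moving backward in time.

The main theorem of Tavafoghi, Ouyang and Teneketzis [1, Theorem 3] gives such a decomposition. Its state is the common belief about the system state and the agents' sufficient private information. The theorem is conditional: if the dynamic program has a solution, that solution is a perfect Bayesian equilibrium. The authors conjectured that a solution with continuous value functions can always be selected. Tang et al. [6] later showed that belief-based equilibria need not exist. Tang, Subramanian and Teneketzis [7] then asked whether any strategy-dependent compression guarantees existence, or retains all equilibria.

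The obstacle is that two histories with the same belief may need different continuation play to sustain earlier incentives. We show that recording the continuation values removes this obstacle without raising the dimension of the ordinary part of the state. We also show that a bounded number of regular statistics of the past cannot remove it.

### A. Related Literature

The belief-based program is always solvable when beliefs do not depend on strategies [2]. For games with signaling, conditional decompositions appear in [1], [3], [4], [6]. The authors of [1] revisit hidden actions in [5]. They use one common belief per agent and obtain Nash equilibria, provided that every stage has a solution. The work in [7] proves existence and preservation of sequential equilibrium payoffs for strategy-independent compressions. We take our conditions on private information from [5], [7], and compress the common history that remains.

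The use of continuation values as state variables comes from Abreu, Pearce and Stacchetti [8]. Cole and Kocherlakota [9] combine them with beliefs in games with hidden states and actions, and their algorithm is the closest precedent for Theorem 1. That line of work is designed for full-support signals, where Bayes' rule determines the beliefs. We allow arbitrary observations, so our state must also keep beliefs consistent after detected deviations. For this we use monomial probabilities, which go back to Kreps and Wilson [10] and were developed by Streufert [11] and Dilmé [12]. Theorem 2 uses logit equilibria [13] and a dimension count in the style of Blume and Zame [14].

For zero-sum games, continuation value vectors underlie dual games [15] and subgame re-solving [16]. Common beliefs determine the value [17], and regularization gives approximate belief-based equilibria [18]. The idea of using a mixture of a point and its payoff as a coordinate is due to Minty [19] and to Kohlberg and Mertens [20]. Theorem 4 uses a multiplicative form of it.

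### B. Contribution

Our main result is Theorem 1 together with Theorem 2. For finite games with strategy-independent sufficient private information, it strengthens the decompositions of [1], [5] in four ways.

1. The program always has a solution.
2. Its solutions are sequential equilibria, with no support assumption.
3. Under strong sufficiency, it yields exactly the sequential equilibrium payoffs.
4. If only existence is required, the pairs of ordinary belief and value can be restricted to a set of the same dimension as the graph of a value function.

Theorem 3 rules out continuous, anonymous, backward-looking states of dimension at most $T-2$. The question of [7] thus has a positive answer, at the level of payoffs, for compressions that use continuation play. It has a negative answer for this backward-looking class. Theorem 4 proves a corrected form of the continuity conjecture of [1] for zero-sum games under a support condition.

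### C. Organization

Sections II and III give the model and the equilibrium concept. Section IV defines the information state, and Section V states the decomposition. Section VI explains why the state must look forward. Section VII treats zero-sum games, and Section VIII concludes. The proofs are in the Appendix.

### D. Notation

Capital letters denote random variables and lower case letters their values. Subscripts index time and superscripts index agents, with $-i$ for all agents but $i$. We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$.

A set is *definable* if it is first-order definable, with parameters, in the real field with exponentiation. Such a set is a finite union of analytic cells [21], [22]. Its dimension is the largest dimension of a cell. Semialgebraic sets are definable.

## II. Model

*1) System dynamics:* There are $N$ agents and $T$ periods. All state, action and observation sets are finite. At time $t$ the state is $X_t$. Agent $i$ sees a private observation $Y_t^i$ and a common observation $Z_t$, and then chooses $A_t^i$. The triple $(X_1,Y_1,Z_1)$ has law $q_0$. Given the past, $(X_{t+1},Y_{t+1},Z_{t+1})$ has law $q_t(\cdot\mid X_t,A_t)$. This contains the model of [1], without its positivity assumptions.

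*2) Information structure:* The common history is $C_t=Z_{1:t}$. Agent $i$ knows $H_t^i=(C_t,Y^i_{1:t},A^i_{1:t-1})$. An event is *possible* if it has positive probability when all agents randomize uniformly.

*3) Strategies and utilities:* A strategy $g^i$ maps each possible $h_t^i$ to a distribution on actions. Agent $i$ maximizes the expectation of $\sum_t u_t^i(X_t,A_t)$. We fix $R>0$ with $\sum_t\max|u_t^i|\le R$ for all $i$.

### A. Special Cases

*1) Nested information:* There are two agents. Agent 1 observes $X_t$. Everything that agent 2 sees or does is commonly observed.

*2) Independent dynamics:* The state is $(X_t^1,\dots,X_t^N)$, with $Y_t^i=X_t^i$ and $Z_{t+1}=A_t$. The components start independent and evolve independently given the actions.

*3) Delayed sharing:* Private observations and actions become common after a fixed delay.

## III. Sequential Equilibrium

A belief system $\mu$ assigns to each possible $h_t^i$ a distribution of $(X_t,H_t^{-i})$. A pair $(g,\mu)$ is a *sequential equilibrium* [10] if two conditions hold.

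- There are fully mixed profiles $g_n\to g$, called *trembles*, with $\mathbb P^{g_n}(\cdot\mid h_t^i)\to\mu(h_t^i)$ for all possible $h_t^i$.
- At every possible $h_t^i$, the strategy $g^i$ maximizes agent $i$'s expected utility from $t$ on, given $\mu(h_t^i)$ and $g^{-i}$.

Deviations may use the agent's whole history. A sequential equilibrium is in particular a perfect Bayesian equilibrium.

## IV. The Information State

### A. Sufficient Private Information

Fix maps $\phi_t^i$ with finite ranges $\mathcal S_t^i$, and set
$$S_1^i=\phi_1^i(Y_1^i,Z_1),\qquad S_{t+1}^i=\phi_{t+1}^i(S_t^i,A_t^i,Y_{t+1}^i,Z_{t+1}).$$
As in [5], [7], these maps do not depend on strategies. Such dependence is permitted in [1], and we do not treat it. We call $s_t^i$ agent $i$'s *type*. A profile is *reduced* if each $g_t^i$ depends only on $(c_t,s_t^i)$.

**Definition 1.** $S$ is *sufficient* if the following holds for all $i,t$ under every fully mixed reduced profile. Given $(H_t^i,A_t^i)$, the expectation of $u_t^i(X_t,A_t)$ and the law of $(Z_{t+1},S_{t+1}^i)$ depend only on $(C_t,S_t^i,A_t^i)$.

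$S$ is *strongly sufficient* if, for all $i,t$ and under every fully mixed profile, $H_t^i$ and $(X_t,H_t^{-i})$ are independent given $(C_t,S_t^i)$.

Sufficiency follows from [5, Definition 1]. It is the mutual sufficiency of [7] for the pairs $(C_t,S_t^i)$, restricted to fully mixed profiles. Strong sufficiency implies sufficiency, and it follows from the unilateral sufficiency of [7].

Keeping all private information is always strongly sufficient, because $H_t^i$ is then a function of $(C_t,S_t^i)$. This covers delayed sharing. For nested information, $S_t^1=X_t$ with trivial $S_t^2$ is strongly sufficient. So is $S_t^i=X_t^i$ for independent dynamics, because the agents' state histories are independent given $C_t$.

**We assume throughout that $S$ is sufficient.** Put $\Omega_t=\mathcal X_t\times\prod_i\mathcal S_t^i$, with elements $\omega=(x,s)$. The kernel $q_t$ and the maps $\phi_{t+1}^i$ induce a kernel $p_t(\omega',z\mid\omega,a)$. All sets at time $T+1$ are singletons.

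### B. Sufficient Common Information

Let $\varepsilon$ be a symbol, and let
$$\mathbb M=\{0\}\cup\{r\varepsilon^k:r>0,\ k\in\mathbb R\}.$$
Products and quotients are the usual ones. A sum keeps its leading term: coefficients are added when the exponents agree, and otherwise the term with the smaller exponent is kept. The commutative, associative and distributive laws hold.

A *graded distribution* is a finite family $b$ in $\mathbb M$ with sum $1$. Its marginals and conditionals are computed in $\mathbb M$. Substituting a positive number for $\varepsilon$ and normalizing gives an ordinary distribution $b[\varepsilon]$. We write $\operatorname{st}b=\lim_{\varepsilon\to0}b[\varepsilon]$. Ordinary distributions are the graded distributions whose exponents are all zero.

The common information state at time $t$ is a pair $(b,v)$. The belief $b$ is a graded distribution on $\Omega_t$. The vector $v=(v^i(s^i))$ gives a continuation value to every type of every agent. The pair consists of at most $2|\Omega_t|+\sum_i|\mathcal S_t^i|$ real numbers, so its size does not grow with time when the state and type sets are bounded. The initial belief $b_1(z_1)$ is the law of $(X_1,S_1)$ given $Z_1=z_1$.

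## V. Main Results

**Stage game.** A *prescription* $\gamma$ gives each type $s^i$ a graded distribution $\gamma^i(\cdot\mid s^i)$ on actions, with no zero entry. For a belief $b$ at time $t$, define
$$J(\omega,a,\omega',z)=b(\omega)\prod_j\gamma^j(a^j\mid s^j)\,p_t(\omega',z\mid\omega,a).$$
When $J(z)\ne0$, the updated belief is $F(b,\gamma,z)(\omega')=J(\omega'\mid z)$. Given a vector $w_z$ of time $t+1$ values for each such $z$, define for $b(s^i)\ne0$
$$Q^i(s^i,a^i)=\sum_{\omega,a,\omega',z}\operatorname{st}J(\omega,a,\omega',z\mid s^i,a^i)\,\big[u_t^i(x,a)+w_z^i(s'^i)\big].\tag{1}$$
We say that $(\gamma,w)$ *enforces* $v$ at $b$ if:

- for $b(s^i)\neq0$, we have $v^i(s^i)=\max_{a^i}Q^i(s^i,a^i)$, and $\operatorname{st}\gamma^i(\cdot\mid s^i)$ is supported on the maximizers;
- for $b(s^i)=0$, we have $v^i(s^i)=0$.

**Dynamic program.** Set $E_{T+1}=\{0\}$. For $t\le T$, set
$$E_t(b)=\big\{v:\ \text{some }(\gamma,w)\text{ enforces }v\text{ at }b,\ \text{with }w_z\in E_{t+1}(F(b,\gamma,z))\text{ whenever }J(z)\ne0\big\}.\tag{2}$$

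A *solution* picks one such $(\gamma,w)$ for each $t$, $b$ and $v\in E_t(b)$. It also picks an initial value in $E_1(b_1(z_1))$ for each possible $z_1$. At state $(b,v)$, type $s^i$ plays $\operatorname{st}\gamma^i(\cdot\mid s^i)$. After the common observation $z$, the state becomes $(F(b,\gamma,z),w_z)$.

**Theorem 1 (Exact sequential decomposition).** *For every game of Section II with sufficient private information $S$:*

*(i) $E_t(b)$ is nonempty for every $t$ and $b$. In particular, the program has a solution.*

*(ii) Every solution defines a sequential equilibrium. At each possible history, on or off the equilibrium path, agent $i$'s continuation payoff is $v^i(s^i)$, where $(b,v)$ is the current state and $s^i$ is his type.*

*(iii) If $S$ is strongly sufficient, then in every sequential equilibrium the time 1 payoffs depend only on $(z_1,s_1^i)$ and form a vector in $E_1(b_1(z_1))$. The program therefore yields exactly the sequential equilibrium payoffs. Without strong sufficiency, it yields exactly the payoffs of the sequential equilibria that have reduced trembles.*

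The graph of $E_t$ is semialgebraic in the coefficients, exponents and values. Each step of (2) is a quantifier elimination whose number of variables depends only on the sets at times $t$ and $t+1$. We make no claim about running time.

A set-valued program can have a much larger graph than a value function. The next theorem shows that the extra dimensions are not needed for existence.

A *belief domain* is a sequence of semialgebraic sets $\mathcal P_t\subseteq\Delta(\Omega_t)$ that contains the initial beliefs and is closed under $F$ for ordinary fully mixed prescriptions. The full simplices are an example. For independent dynamics, so are the product beliefs on the local states.

We say that ordinary beliefs $\pi_n$ *approach* $b$ if they have the same support as $b$ and, for some $\varepsilon_n\to0$, we have $\pi_n(\omega)/b[\varepsilon_n](\omega)\to1$ on that support.

**Theorem 2 (No added dimension).** *For every belief domain there are compact definable sets $\Lambda_t$ of pairs $(\pi,v)$, with $\pi\in\Delta(\Omega_t)$, that have the following properties.*

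*(i) $\Lambda_t$ depends only on $\mathcal P_t$ and on the kernels $p_\tau$ and utilities $u_\tau$ for $\tau\ge t$.*

*(ii) $\dim\Lambda_t=\dim\mathcal P_t$. Outside a set of beliefs of smaller dimension, each $\pi$ is paired with only finitely many $v$.*

*(iii) Add the constraint $(\operatorname{st}b,v)\in\Lambda_t$ to every step of (2). The resulting sets are nonempty at every $b$ that is approached by beliefs in $\mathcal P_t$. This includes every belief reachable from the initial ones.*

By (i) and (iii), the pruning at time $t$ need not be revised when earlier stages are solved. The count in (ii) concerns $\operatorname{st}b$ and $v$. The rest of $b$ records only the relative likelihoods of outcomes that have probability zero under $\operatorname{st}b$.

## VI. Discussion

We start with a small instance of the non-existence phenomenon found in [6].

**Example 1.** The game is zero-sum with $T=2$, and $X_1=Z_1$ is uniform on $\{\pm1\}$. Agent 1 takes a hidden action $a=\pm1$ and receives $aX_1/4$. Then $X_2=a$ with probability $3/4$, and $X_2=-a$ otherwise. Agent 1 observes $X_2$, and $S_2^1=X_2$. Agent 2 then chooses $r=\pm1$ and pays $rX_2$.

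Given $Z_1=z$, let $\alpha$ and $w$ be the means of $a$ and $r$. Agent 1's payoff is $\alpha(z/4+w/2)$, so the only equilibrium has $\alpha=0$ and $w=-z/2$. The belief at time 2 is the same for both values of $z$, but agent 2 must act differently.

Thus the program of [1] has no solution for this $S$, and the zero-sum existence statement [1, Theorem 4] needs modification. Varying the coefficient $1/4$ forces a continuum of value vectors at one belief. Hence the exceptional set in Theorem 2(ii) cannot be removed while keeping (i).

One might try to repair the belief by adding other statistics of the past, such as expected accumulated utilities. Some regularity must be required, since one real number can encode an entire history.

**Definition 2.** Fix the horizon, the finite sets and the maps $\phi$. A *filter of dimension $m$* is a map
$$K=\kappa(c_T;\,q_{0:T-1},\,u_{1:T-1},\,g_{1:T-1})\in\mathbb R^m.$$
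It is defined for reduced $g$ and for $c_T$ of positive probability, and it uses $g$ only at possible pairs $(c_t,s_t^i)$. We require two properties.

- *Anonymity.* Suppose that a permutation of the values of some $Z_t$ leaves $\phi_t$ unchanged. Applying it simultaneously to $c_T$, $q$ and $g$ leaves $K$ unchanged.
- *Continuity.* Fix $c_T$, the utilities, and a reduced profile specified at all pairs $(c_t,s_t^i)$. Then $K$ is continuous in $q$ wherever $c_T$ has positive probability.

Examples include the common belief, the agent-specific beliefs of [5], the likelihood of $c_T$, and the expected accumulated utilities given $c_T$. A filter need not be recursive or continuous in $g$. It may use every primitive except the last-period utilities.

**Theorem 3 (Filters do not guarantee existence).** *Let $T\ge3$. Consider nested information with six states, three common observations, at most two actions per agent, $S_t^1=X_t$ and trivial $S_t^2$. For every filter of dimension $m\le T-2$, there is a zero-sum game of this form with the following property. It has no reduced Nash equilibrium whose time $T$ strategies depend on $C_T$ only through $K$ and the sequence of common beliefs at times $1,\dots,T$.*

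In the same games, Theorem 1 yields all sequential equilibrium payoffs with a state whose size does not depend on $T$.

## VII. Existence of Single-Valued Solutions

In this section $N=2$ and $u_t^2=-u_t^1$.

**Assumption 1.** For each $t$ and $z$, all nonzero measures $p_t(\cdot,z\mid\omega,a)$ have the same support.

This holds in Example 1. It also holds for nested information and for independent dynamics when $Z_{t+1}=A_t$ and the transition probabilities are positive. It allows detectable deviations, but it excludes private types that stay fixed over time.

Call $\pi\in\Delta(\Omega_t)$ *regular* if $S$ is sufficient in the game that starts at time $t$ from $\pi$, with each agent first told his own type. The *tilt* of $(\pi,v)$ is the distribution
$$\theta(x,s)\ \propto\ \frac{\pi(x,s)}{(3R+v^1(s^1))\,(3R+v^2(s^2))}.$$
Let $\Theta_t\subseteq\Delta(\Omega_t)$ be the set of tilts of pairs with $\pi$ regular and $v\in E_t(\pi)$.

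**Theorem 4.** *Consider a two-agent zero-sum game that satisfies Assumption 1.*

*(i) Each $\theta\in\Theta_t$ is the tilt of exactly one such pair, denoted $(\Pi_t(\theta),V_t(\theta))$. For $\theta,\tilde\theta\in\Theta_t$,*
$$\sum_{x,s}\theta(x,s)\sum_{i=1}^2\big(V_t^i(\theta,s^i)-V_t^i(\tilde\theta,s^i)\big)^2\le96R^2\,\|\theta-\tilde\theta\|_1.\tag{3}$$

*(ii) Given $\theta$, seek a pair $(\pi,v)$ with $\pi$ regular and tilt $\theta$, a prescription $\gamma$, and states $\theta_z\in\Theta_{t+1}$, such that*
$$\Pi_{t+1}(\theta_z)=F(\pi,\gamma,z)\ \text{ for all possible }z,\qquad \big(\gamma,(V_{t+1}(\theta_z))_z\big)\text{ enforces }v\text{ at }\pi.$$
*This stage problem is solvable exactly when $\theta\in\Theta_t$, and every solution has $v=V_t(\theta)$. There are initial states with $\Pi_1(\theta_1)=b_1(z_1)$. From them, any selection of stage solutions gives a sequential equilibrium in which agent $i$ uses only $(\theta_t,S_t^i)$.*

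*(iii) $\Theta_t$ contains every $\theta$ whose normalized reweightings by positive factors $\alpha(s^1)\beta(s^2)$ are all regular.*

By (iii), $\Theta_t$ contains every belief on the state for nested information, and every product belief for independent dynamics. By (3), a type's value is continuous in $\theta$ wherever that type has positive probability.

## VIII. Conclusion

Finite games with strategy-independent sufficient private information admit a sequential decomposition that always has a solution and produces exact sequential equilibria. Under strong sufficiency it loses no sequential equilibrium payoff. The continuation values in its state need not add dimensions, and they cannot in general be replaced by a filter of bounded dimension. We leave open the infinite horizon, and whether a single-valued program of the kind in Theorem 4 exists without Assumption 1.

## Appendix

We use Brouwer's theorem and three other known facts.

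**(A) Dimension** ([21]; [23, Ch. 4]). A nonempty definable set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$. If all fibers of a definable surjection $G\to B$ have dimension $k$, then $\dim G=\dim B+k$. The points whose fiber has a given dimension form a definable set.

**(B) Ax's theorem** [24]. Let $y_1,\dots,y_k$, with $k\ge1$, be complex power series in one variable. Suppose that they have no constant terms and are linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

**(C) Borsuk–Ulam.** A continuous map from the unit sphere of $\mathbb R^n$ to $\mathbb R^m$, with $m<n$, takes the same value at two antipodal points.

### Plans and their limits

Fix a time $t$ and a graded belief $b$. A *node* is a sequence $c=z_{t+1:\tau}$, and the empty sequence is the root. A *trajectory* is a sequence $(\omega_\tau,a_\tau,z_{\tau+1})_{\tau=t}^T$. A *plan* assigns a prescription $\gamma_c$ to each node.

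Multiplying $b$, the prescriptions and the kernels gives a graded law $J$ on trajectories. Its support depends only on the support of $b$, and we call events with $J\ne0$ possible. Let $b_c$ be the conditional law of $\omega_\tau$ given a possible node $c$. By the distributive law, $b_{cz}=F(b_c,\gamma_c,z)$.

A plan with value vectors $v_c$, equal to zero at time $T+1$, is an *equilibrium plan* if $(\gamma_c,(v_{cz})_z)$ enforces $v_c$ at $b_c$ for every possible node. Backward induction then gives $v_c\in E_\tau(b_c)$.

Let $\pi_n$ approach $b$ along $\varepsilon_n$, and let $g_n$ be fully mixed reduced profiles from time $t$ on. Write $\mathbb P_n$ for the law of the trajectory under $(\pi_n,g_n)$. The sequence *realizes* a plan if $\mathbb P_n(\cdot\mid B)\to\operatorname{st}J(\cdot\mid B)$ for every possible event $B$.

In that case $\mathbb P_n(\omega_\tau=\cdot\mid c)\to\operatorname{st}b_c$, and $g_n\to\operatorname{st}\gamma_c$ at possible pairs $(c,s^i)$. Moreover, if $v^n_{cz}\to v_{cz}$ for all $z$, then
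$$\mathbb E_n\big[u_\tau^i+v^{n,i}_{cZ_{\tau+1}}(S^i_{\tau+1})\mid c,s^i,a^i\big]\to Q_c^i(s^i,a^i),\tag{4}$$
where $Q_c$ is (1) for $b_c$, $\gamma_c$ and $(v_{cz})_z$.

The next lemma adapts the monomial description of consistency [10], [11] to a given graded prior.

**Lemma 1.** *Let $\pi_n$ approach $b$ along $\varepsilon_n$.*

*(a) Every plan is realized by the profiles $(\gamma_c[\varepsilon_n])_c$.*

*(b) Every sequence of fully mixed reduced profiles has a subsequence that realizes some plan.*

*Proof.* For a possible trajectory $o\in B$,
$$\mathbb P_n(o\mid B)=\Big(\sum_{o'\in B}\mathbb P_n(o')/\mathbb P_n(o)\Big)^{-1}.$$
It therefore suffices that each ratio $\mathbb P_n(o')/\mathbb P_n(o)$ has the same limit in $[0,\infty]$ as the monomial $J(o')/J(o)$. This is immediate in case (a).

For (b), let $\chi_n$ be the vector formed by $\log\varepsilon_n$ and the logarithms of all action probabilities of $g_n$. Up to $o(1)$, the logarithm of each trajectory ratio is a fixed affine function of $\chi_n$. Consider these finitely many affine functions together with the coordinate functions. Pass to a subsequence along which each converges in $[-\infty,\infty]$.

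Let $W$ be the common kernel of the linear parts of the functions with finite limits. Write $\chi_n=\chi_n'+\chi_n''$ with $\chi_n'\in W^\perp$ and $\chi_n''\in W$. Those linear parts are jointly injective on $W^\perp$, so $\chi_n'$ converges to some $\chi$. Take $d=\chi_n''$ for one large $n$. At $d$, the linear part of every function with an infinite limit has the sign of that limit. Hence all the functions have the same limits along the ray $\chi+\rho d$, $\rho\to\infty$, as along $\chi_n$.

The first coordinate tends to $-\infty$, so we may parametrize the ray by its exponential $\varepsilon$. The exponential of every other coordinate is then a monomial in $\varepsilon$, with the same limit as the corresponding action probability. For each type these limits sum to one, so the monomials form prescriptions. The trajectory ratios of the resulting plan have the required limits. ∎

### Logit solutions

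Fix $t$, an ordinary belief $\pi$, and $\eta>0$. Let $y$ be a real vector indexed by the possible tuples $(c,i,s^i,a^i)$. Let $g(y)$ be the reduced profile that plays actions with probabilities proportional to $e^y$. Define backward in time
$$\widehat Q_c^i(s^i,a^i)=\mathbb E_\pi^{g(y)}\big[u_\tau^i+\hat v^i_{cZ_{\tau+1}}(S_{\tau+1}^i)\mid c,s^i,a^i\big],$$
$$\hat v_c^i(s^i)=\sum_{a^i}g^i(y)(a^i\mid c,s^i)\,\widehat Q_c^i(s^i,a^i).$$
We set $\hat v=0$ at time $T+1$ and at impossible types. A *logit solution* is a vector $y$ with $\eta y=\widehat Q(\pi,y)$.

For a fixed support of $\pi$, the map $\widehat Q$ is rational in $(\pi,e^y)$ with positive denominators, and $|\widehat Q|\le R$. The restriction of a logit solution to the subtree at a possible node $c$ is a logit solution for the conditional belief at $c$.

**Lemma 2.** *(a) For each $(\pi,\eta)$, the set of logit solutions is nonempty and finite.*

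*(b) Let $\pi_n$ approach $b$, let $\eta_n\to0$, and take a logit solution for each $(\pi_n,\eta_n)$. A subsequence realizes an equilibrium plan whose values are the limits of the $\hat v_c^n$.*

*Proof.* (a) Brouwer's theorem applies to $y\mapsto\widehat Q/\eta$ on the cube $\|y\|_\infty\le R/\eta$, so a solution exists.

The solution set is definable. If it were infinite, it would contain a nonconstant analytic arc $y(\rho)$. Put $\bar y_j=y_j-y_j(0)$. Choose among these functions a basis $\bar y_1,\dots,\bar y_k$ of their span over $\mathbb Q$, so that $k\ge1$.

Every $e^{y_j}$ is algebraic over the field $\mathbb C(e^{\bar y_1},\dots,e^{\bar y_k})$. Since $\eta y=\widehat Q$ is rational in $e^y$, every $\bar y_j$ is algebraic over that field too. The field in (B) then has transcendence degree at most $k$, a contradiction.

(b) By Lemma 1(b) and boundedness, a subsequence realizes a plan and has $\hat v_c^n\to v_c$ for all $c$. By (4), $\widehat Q_c^n\to Q_c$. Suppose that $Q_c^i(s^i,a)<Q_c^i(s^i,a')$. The probability of $a$ is at most
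$$\exp\big[(\widehat Q_c^{n,i}(s^i,a)-\widehat Q_c^{n,i}(s^i,a'))/\eta_n\big],$$
which tends to zero. Thus $\operatorname{st}\gamma_c$ is supported on maximizers. The definition of $\hat v_c^n$ then gives $v_c^i(s^i)=\max_{a^i}Q_c^i(s^i,a^i)$. ∎

### Proof of Theorem 1

(i) Apply Lemma 2 with $\pi_n=b[1/n]$ and $\eta_n=1/n$. The root value of the resulting plan lies in $E_t(b)$.

(ii) A solution generates an equilibrium plan after each $z_1$. Let $g$ be its profile, and let $g_n$ play $\gamma_c[1/n]$ at each common history $c$. Then $g_n\to g$. Pass to a subsequence along which the beliefs $\mathbb P^{g_n}(\cdot\mid h_t^i)$ converge to some $\mu$. It remains to prove optimality.

By sufficiency, Lemma 1(a) and (4), every possible $(h_\tau^i,a^i)$ satisfies
$$\mathbb E^{g_n}\big[u_\tau^i+v^i_{C_{\tau+1}}(S^i_{\tau+1})\mid h_\tau^i,a^i\big]=Q^i_{c_\tau}(s_\tau^i,a^i)+o(1).\tag{5}$$
The error is uniform because there are finitely many histories.

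Fix $h_t^i$ and any strategy $\hat g^i$. Start from the belief $\mathbb P^{g_n}(\cdot\mid h_t^i)$, play $(\hat g^i,g_n^{-i})$, and write $\widehat{\mathbb E}_n$ for the expectation. Agent $i$'s own action probabilities are functions of his history. They therefore cancel from the conditional law of $(X_\tau,H_\tau^{-i})$ given $(H_\tau^i,A_\tau^i)$. Hence (5) also holds for $\widehat{\mathbb E}_n$ whenever the conditioning event has positive probability. Summing over $\tau$ gives
$$\widehat{\mathbb E}_n\sum_{\tau\ge t}u_\tau^i=v^i_{c_t}(s_t^i)+\sum_{\tau\ge t}\widehat{\mathbb E}_n\big[Q^i_{C_\tau}(S_\tau^i,A_\tau^i)-v^i_{C_\tau}(S_\tau^i)\big]+o(1).$$
Each term of the last sum is nonpositive, and each is zero when $\hat g^i=g^i$. The left side converges to the payoff of $\hat g^i$ against $g^{-i}$ under $\mu(h_t^i)$. This proves (ii). The trembles used here are reduced.

(iii) Let $(g,\mu)$ be a sequential equilibrium with trembles $g_n$. Assume that $S$ is strongly sufficient or that the $g_n$ are reduced.

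*Step 1: values depend only on the common history and the type.* Agent $i$'s optimal values against $g_n^{-i}$ satisfy
$$Q^n(h_t^i,a^i)=\mathbb E^{g_n}\big[u_t^i+V^n(H_{t+1}^i)\mid h_t^i,a^i\big],\qquad V^n(h_t^i)=\max_{a^i}Q^n(h_t^i,a^i).$$
Under either assumption, the conditional expected utility and the conditional law of $(Z_{t+1},S_{t+1}^i)$ depend only on $(c_t,s_t^i,a^i)$. By backward induction, $Q^n$ and $V^n$ depend on $h_t^i$ only through $(c_t,s_t^i)$.

Each of these values is a maximum over finitely many pure continuation strategies. They therefore converge to the corresponding optimal values $Q$ and $V$ against $g^{-i}$ under $\mu$. By sequential rationality, $V$ is the equilibrium continuation payoff, and $g^i(h_t^i)$ is supported on the maximizers of $Q(c_t,s_t^i,\cdot)$.

*Step 2: the trembles can be reduced.* Define the fully mixed reduced profile
$$\bar g_n^i(a^i\mid c_t,s_t^i)=\mathbb P^{g_n}(A_t^i=a^i\mid c_t,s_t^i).$$
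If $g_n$ is reduced, then $\bar g_n=g_n$. Otherwise, strong sufficiency and independent randomization make $A_t^i$ independent of $(X_t,S_t^{-i},A_t^{-i})$ given $(C_t,S_t^i)$. In both cases the chain rule gives
$$\mathbb P^{g_n}(a_t\mid c_t,\omega_t)=\prod_i\bar g_n^i(a_t^i\mid c_t,s_t^i).$$
By forward induction, $(C_t,\omega_t,A_t,\omega_{t+1},Z_{t+1})$ has the same law under $g_n$ and $\bar g_n$ for each $t$. Hence
$$Q^n(c_t,s_t^i,a^i)=\mathbb E^{\bar g_n}\big[u_t^i+V^n(C_{t+1},S_{t+1}^i)\mid c_t,s_t^i,a^i\big].$$

*Step 3: passage to a plan.* Fix $z_1$. By Lemma 1(b), a subsequence of $\bar g_n$ realizes a plan from $b_1(z_1)$. Give it the values $V$, with zero at impossible types. By (4), its stage payoffs are $Q$.

The distribution $\bar g_n^i(\cdot\mid c_t,s_t^i)$ is an average of the $g_n^i(h_t^i)$ over histories with that pair $(c_t,s_t^i)$. By Step 1, its limit is supported on maximizers of $Q$. The plan is therefore an equilibrium plan, and its root value lies in $E_1(b_1(z_1))$. The reverse inclusion is (ii). ∎

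### Proof of Theorem 2

Let $G_t$ be the set of triples $(\eta,\pi,v)$ such that $0<\eta<1$, $\pi\in\mathcal P_t$, and $v$ is the root value of a logit solution for $(\pi,\eta)$ at time $t$. Put
$$\Lambda_t=\{(\pi,v):(0,\pi,v)\in\overline{G_t}\}.$$
The set $G_t$ is bounded. It is definable, as one sees by treating each support of $\pi$ separately. Thus $\Lambda_t$ is compact and definable, and (i) holds by construction.

(ii) By Lemma 2(a), $G_t$ projects onto $(0,1)\times\mathcal P_t$ with finite fibers. Hence $\dim G_t=\dim\mathcal P_t+1$. Since $\{0\}\times\Lambda_t\subseteq\overline{G_t}\setminus G_t$, fact (A) gives $\dim\Lambda_t\le\dim\mathcal P_t$.

By compactness, every $\pi\in\mathcal P_t$ is paired with some $v$, so equality holds. An infinite definable fiber has dimension at least one. By (A), the beliefs with an infinite fiber form a set of dimension less than $\dim\mathcal P_t$.

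(iii) Let $\pi_n\in\mathcal P_t$ approach $b$, and apply Lemma 2(b) with $\eta_n\to0$. Let $\pi_c^n$ be the conditional belief at a possible node $c$ of time $\tau$. It lies in $\mathcal P_\tau$, because the domain is closed under updating. Restricting the logit solution to the subtree gives $(\eta_n,\pi_c^n,\hat v_c^n)\in G_\tau$.

In the limit, $(\operatorname{st}b_c,v_c)\in\Lambda_\tau$ at every possible node. By backward induction, the root value belongs to the constrained set at $b$.

Finally, the initial beliefs lie in $\mathcal P_1$. If $\pi_n\in\mathcal P_t$ approach $b$ along $\varepsilon_n$, then the beliefs $F(\pi_n,\gamma[\varepsilon_n],z)\in\mathcal P_{t+1}$ approach $F(b,\gamma,z)$. This holds because taking leading terms commutes with sums, products and quotients of positive quantities. Every reachable belief is therefore covered. ∎

### Proof of Theorem 3

*Step 1: a family of games.* Put $n=T-1$ and $\delta=1/(4T)$. The games are indexed by a unit vector $\xi\in\mathbb R^n$ and an integer $j\in\{0,\dots,n\}$. Put $\xi_{n+1}=0$ and $\lambda=(j+\frac12)/T$.

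There are four *live* states, $\mathsf{idle}$, $\mathsf{move}$, $+1$ and $-1$, and two absorbing states, $\mathsf{high}$ and $\mathsf{low}$. The first common observation is constant. The initial state is $\mathsf{move}$ with probability $\xi_1^2/2$, and $\mathsf{idle}$ otherwise.

At each time $t\le n$, only agent 1 acts, choosing a hidden action $a=\pm1$. From an absorbing state, the next common observation is $*$. From a live state, the observation $e_t:=Z_{t+1}$ is uniform on $\{+1,-1,*\}$, and the state changes as follows.

- If $e_t=\pm1$, then $\mathsf{idle}$ becomes $\mathsf{move}$ with probability $\xi_{t+1}^2/2$ and otherwise stays. The state $\mathsf{move}$ becomes $x=\pm1$ with probability $(2+xae_t\xi_t)/4$. The states $\pm1$ stay.
- If $e_t=*$, the next state is $\mathsf{high}$ with probability
$$t/T+\delta(2/3)^{n-t}\xi_t^2\,a\,\mathbf 1\{X_t=\mathsf{move}\},$$
and $\mathsf{low}$ otherwise.

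Agent 1 pays agent 2 one unit whenever he plays $-1$ in a state other than $\mathsf{move}$. At time $T$, only agent 2 acts, choosing $r=\pm1$. She pays agent 1 the amount $rx$ in state $x=\pm1$, the amount $r(1-\lambda)$ in $\mathsf{high}$, the amount $-r\lambda$ in $\mathsf{low}$, and nothing otherwise. The index $j$ enters only the last-period utilities.

*Step 2: the equilibria.* The supports of the transitions do not depend on actions. Thus every possible pair $(c_t,x_t)$ has positive probability under every profile. Fix a reduced Nash equilibrium.

Outside $\mathsf{move}$, agent 1's action affects only the penalty, so he plays $+1$. Suppose that the first $*$ is $e_t$. The conditional probability of $\mathsf{high}$ is then within $\delta$ of $t/T$, while $|t/T-\lambda|\ge2\delta$. Agent 2 therefore plays $f_t$, where $f_t=+1$ for $t\le j$ and $f_t=-1$ for $t>j$.

Let $\alpha_t(e_{1:t-1})$ be agent 1's mean action in $\mathsf{move}$. Let $w(e_{1:n})$ be agent 2's mean action when no $*$ occurs. Given any string of $t-1$ signs, the probability of $\mathsf{move}$ at time $t$ is
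$$\rho_t=\frac{\xi_t^2}{2}\prod_{l<t}\Big(1-\frac{\xi_l^2}{2}\Big),$$
which is positive exactly when $\xi_t\ne0$.

Let $\mathbb E$ denote expectation over independent uniform signs. No $*$ occurs with probability $(2/3)^n$, and the first $*$ is $e_t$ with probability $\frac12(2/3)^t$. Up to an additive constant, agent 1's payoff is therefore $\frac12(2/3)^n\Phi(\alpha,w)$, where
$$\Phi(\alpha,w)=\sum_t\rho_t\xi_t\,\mathbb E\big[\alpha_t(e_tw+\delta\xi_tf_t)\big]=\mathbb E\Big[(w-w^*)\sum_t\rho_t\xi_t\alpha_te_t\Big]$$
and
$$w^*(e)=-\delta\sum_t\xi_tf_te_t.$$

The equilibrium is a saddle point of $\Phi$. Its value is zero, because $\Phi(0,\cdot)=\Phi(\cdot,w^*)=0$.

Since $|w^*|<1$, agent 2 can move $w-w^*$ in any direction. So $\sum_t\rho_t\xi_t\alpha_te_t$ vanishes identically. Its terms are orthogonal, and hence $\alpha_t=0$ whenever $\xi_t\ne0$. Agent 1 can likewise move $\alpha$ in any direction, so
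$$\mathbb E\big[e_t(w-w^*)\mid e_{1:t-1}\big]=0\quad\text{whenever }\xi_t\ne0.\tag{6}$$

At all possible pairs before time $T$, the equilibrium thus agrees with one fixed profile $g^\circ$. This profile randomizes uniformly in $\mathsf{move}$ and plays $+1$ elsewhere. Under $g^\circ$, the sequence of common beliefs is the same along all sign strings.

*Step 3: a collision.* Let $K(e;\xi)$ be the value of the filter at the sign string $e$ under $g^\circ$. It does not depend on $j$, and it is continuous in $\xi$.

Exchanging the two signs of $e_t$ turns the kernels for $\xi$ into the kernels for $\xi$ with $\xi_t$ negated. It leaves $g^\circ$ unchanged. Let $\mathbf 1$ be the string of $n$ plus signs. Anonymity gives two conclusions:

- $K(-\mathbf 1;\xi)=K(\mathbf 1;-\xi)$;
- if $\xi_t=0$, then $K(e;\xi)$ does not depend on $e_t$.

Since $m<n$, fact (C) gives a unit vector $\xi$ with $K(\mathbf 1;\xi)=K(-\mathbf 1;\xi)$. Fix this $\xi$.

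Raising $j$ from $t-1$ to $t$ changes $\sum_l\xi_lf_l$ by $2\xi_t$. As $\xi\ne0$, we can choose $j$ so that this sum is nonzero. Then $w^*(\mathbf 1)\ne w^*(-\mathbf 1)$.

*Step 4: the contradiction.* Suppose that this game has an equilibrium of the kind described in the theorem. Then $w$ is a function of $K(\cdot\,;\xi)$. If $\xi_t=0$, neither $w$ nor $w^*$ depends on $e_t$. Thus the equation in (6) holds for every $t$.

The martingale increments of $w-w^*$ are $e_t\,\mathbb E[e_t(w-w^*)\mid e_{1:t-1}]$, and they all vanish. So $w-w^*$ is constant, and $w(\mathbf 1)\ne w(-\mathbf 1)$. This contradicts $K(\mathbf 1;\xi)=K(-\mathbf 1;\xi)$. ∎

### Proof of Theorem 4

(i) Take two pairs $(\pi,v)$ and $(\tilde\pi,\tilde v)$ as in the definition of $\Theta_t$, with tilts $\theta$ and $\tilde\theta$. Apply Theorem 1(ii) to the two restarted games. It gives reduced equilibria $g$ and $\tilde g$ with values $v$ and $\tilde v$. Extend them arbitrarily to all pairs of common history and type.

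Put $L=3R$. Define the following functions of $\omega$, each with values in $[2R,4R]$:
$$\alpha=L+v^1(s^1),\quad\beta=L+v^2(s^2),\quad\tilde\alpha=L+\tilde v^1(s^1),\quad\tilde\beta=L+\tilde v^2(s^2).$$
Then $\pi\propto\theta\alpha\beta$ and $\tilde\pi\propto\tilde\theta\tilde\alpha\tilde\beta$. Let $U(\omega)$ and $U'(\omega)$ be agent 1's expected payoffs from $\omega$ under $(\tilde g^1,g^2)$ and $(g^1,\tilde g^2)$, respectively.

Under $\pi$, no type $s^1$ gains by playing $\tilde g^1$. Thus the sum of $\theta\beta(\alpha-L-U)$ over all $\omega$ with that type is nonnegative. Multiplying by $\tilde\alpha$ and summing over types gives the first inequality below. The other three follow in the same way from the other three deviations:
$$\mathbb E_\theta[\tilde\alpha\beta(\alpha-L-U)]\ge0,\qquad\mathbb E_{\tilde\theta}[\tilde\alpha\beta(\tilde\beta-L+U)]\ge0,$$
$$\mathbb E_{\tilde\theta}[\alpha\tilde\beta(\tilde\alpha-L-U')]\ge0,\qquad\mathbb E_\theta[\alpha\tilde\beta(\beta-L+U')]\ge0.$$
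Because the game is zero-sum, we also have
$$\mathbb E_\theta[\alpha\beta(\alpha+\beta-2L)]=0,\qquad\mathbb E_{\tilde\theta}[\tilde\alpha\tilde\beta(\tilde\alpha+\tilde\beta-2L)]=0.$$

Add the four inequalities and subtract the two equalities. Then replace $\tilde\theta$ by $\theta$ in the three terms where it occurs. Each integrand is bounded in absolute value by $32R^3$, so the replacement costs at most $96R^3\|\theta-\tilde\theta\|_1$. The terms in $U$ and $U'$ cancel.

Put $d_1=\tilde\alpha-\alpha$, $d_2=\tilde\beta-\beta$, $\bar\alpha=(\alpha+\tilde\alpha)/2$ and $\bar\beta=(\beta+\tilde\beta)/2$. The remaining integrand equals
$$2Ld_1d_2-(\tilde\alpha\tilde\beta-\alpha\beta)(d_1+d_2)=-\big[\bar\beta d_1^2+\bar\alpha d_2^2+(\bar\alpha+\bar\beta-2L)d_1d_2\big].$$
Since $\bar\alpha,\bar\beta\ge2R$ and $|\bar\alpha+\bar\beta-2L|\le2R$, the bracket is at least $R(d_1^2+d_2^2)$. Therefore
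$$\mathbb E_\theta[d_1^2+d_2^2]\le96R^2\|\theta-\tilde\theta\|_1.$$

If $\theta=\tilde\theta$, this gives $v=\tilde v$ on types of positive probability. Both vectors vanish on the other types. Hence $v=\tilde v$, and so $\pi=\tilde\pi$. The last inequality is now (3).

(ii) We first show that updates of regular beliefs are ordinary and regular. Fix a regular $\pi$, a prescription $\gamma$ and a possible $z$. By Assumption 1, all nonzero $J(\omega',z)$ are sums over the same pairs $(\omega,a)$. They therefore have the same exponent, and $F(\pi,\gamma,z)$ is ordinary.

Suppose first that $\gamma$ is ordinary and fully mixed. Under a reduced profile, the game restarted from $F(\pi,\gamma,z)$ has the law of the game from $\pi$ conditioned on $z$, with $\gamma$ played first. An agent's history in the shorter game is a function of his history in the longer one. Together with $z$, it determines the common history and his type. The tower property therefore transfers sufficiency to the shorter game. The same argument shows that the initial beliefs are regular.

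For a general prescription, $F(\pi,\gamma,z)$ is the limit of the beliefs $F(\pi,\gamma[\varepsilon],z)$, which have the same support. On a fixed support, the conditional expectations in Definition 1 are continuous in the initial belief. So regularity passes to the limit.

By (i), choosing $w_z\in E_{t+1}(F(\pi,\gamma,z))$ is now equivalent to choosing $\theta_z\in\Theta_{t+1}$ with $\Pi_{t+1}(\theta_z)=F(\pi,\gamma,z)$ and setting $w_z=V_{t+1}(\theta_z)$. The stage problem is thus (2) in the new coordinates. Its solvability and the uniqueness of $v$ follow from the definition of $\Theta_t$ and from (i). Initial states exist by Theorem 1(i), and Theorem 1(ii) gives the equilibrium.

(iii) For $\|v\|_\infty\le R$, let $\pi(v)\propto\theta\,(L+v^1)(L+v^2)$. These beliefs are regular and have the same support as $\theta$. For $\eta_n=1/n$, apply Brouwer's theorem to
$$(y,v)\mapsto\big(\widehat Q(\pi(v),y)/\eta_n,\ \hat v_{\mathrm{root}}(\pi(v),y)\big)$$
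on the set where $\|y\|_\infty\le R/\eta_n$ and $\|v\|_\infty\le R$. We obtain a logit solution at $\pi(v_n)$ whose root value is $v_n$.

Along a subsequence, $v_n\to v$, and then $\pi(v_n)$ approaches $\pi(v)$. Lemma 2(b) gives $v\in E_t(\pi(v))$. The tilt of $(\pi(v),v)$ is $\theta$, so $\theta\in\Theta_t$. ∎
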